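\documentclass[12pt]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title[Fewer Nash equilibria in rank 1]{Fewer Nash equilibria in rank 1:\\
$4\times n$-games for large even $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kannan and Theobald asked whether a bound on the rank of $A+B$ lowers the
maximal number of Nash equilibria of a non-degenerate bimatrix game $(A,B)$.
We study this question for rank~1 and rectangular games. For $3\times n$-games
with $n\ge5$, rank~1 attains the general maximum. For $4\times n$-games with
$n$ even and sufficiently large, it misses the general maximum by at least
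$n/300-1$. The proof shows that for large $r$, planar projections of
4-polytopes with $r$ facets stay below the bound of the Upper Bound Theorem
by more than $r/2$ vertices.
\end{abstract}

\maketitle

\section{Introduction}

A bimatrix game $(A,B)$ has \emph{rank} $k$ if $\operatorname{rank}(A+B)\le k$.
Kannan and Theobald \cite{kt} proposed this hierarchy as an extension of the
zero-sum games. Its first level is closely tied to parametric linear
programming. Theobald \cite{theobald} used this connection to enumerate the
Nash equilibria of a rank 1-game, and Adsul, Garg, Mehta, Sohoni and
von Stengel \cite{agmss} used it to find one equilibrium in polynomial time.

How long can the output of such an enumeration be? Let $E(m,n)$ be the
maximal number of Nash equilibria of a non-degenerate $m\times n$-game, and
let $E_k(m,n)$ be the maximum over the non-degenerate games of rank~$k$.
Kannan and Theobald posed two questions for square games: whether $E_k$ is
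polynomially bounded, and whether it is smaller than $E$. Von Stengel
\cite{stengel12} answered the first one by showing $E_1(d,d)\ge2^d-1$.
The second one calls for an upper bound which uses the rank. To our knowledge,
$E_1(m,n)<E(m,n)$ has not been established for any format, square or not.

In this paper we obtain such a separation for rectangular games.
Ickstadt, Theobald and von Stengel \cite{its26} have recently shown that
$E(3,n)=2n+1$ for $n\ge5$, and that
\begin{equation}\label{eq:general}
  E(4,n)\ \ge\ \frac{n^2}{2}+2n-1\qquad\text{for even }n .
\end{equation}
We show that $E_1(3,n)=E(3,n)$ for $n\ge5$. Our main result is that
\begin{equation}\label{eq:main}
  E_1(4,n)\ \le\ \frac{n^2}{2}+2n-\frac{n}{300}
  \qquad\text{for sufficiently large }n .
\end{equation}
Thus for large even $n$, four is the least number of rows for which the
restriction to rank~1 reduces the maximal number of equilibria. The gap
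that we prove lies in the second-order term, and we do not settle the
question for square games.

Inequality \eqref{eq:main} follows from a theorem on polytopes. The
equilibria of a rank 1-game are vertices of a planar projection, or
\emph{shadow}, of a best response polytope. We prove that for large $r$, a
shadow of a 4-polytope with $r$ facets has at most $r^2/2-(2+\frac1{300})r$
vertices, whereas the polytope itself can have $r^2/2-\frac32r$ vertices.
Euler's formula forces a shadow with more vertices to be very regular,
and a local argument shows that the regular pattern cannot be realized.

Section~\ref{se:prelim} collects the notions and earlier results that we
need. Section~\ref{se:three} treats three rows. In Section~\ref{se:four} we
bound the shadows of 4-polytopes and deduce \eqref{eq:main}.

\section{Preliminaries}\label{se:prelim}

\subsection{Bimatrix games}

Let $A,B\in\R^{m\times n}$, and let $\one$ denote an all-1-vector.
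A pair $(x,y)$ of probability vectors is a \emph{Nash equilibrium} if $x$ is
supported on maximal entries of $Ay$ and $y$ is supported on maximal entries
of $B^Tx$. The game is \emph{non-degenerate} if no mixed strategy has more
pure best responses than the size of its support. This holds for generic
payoff matrices.

If $B$ is positive, then
\begin{equation}\label{eq:P}
  P\ =\ \{x\in\R^m : x\ge0,\ B^Tx\le\one\}
\end{equation}
is an $m$-polytope given by $m+n$ inequalities. The indices of the
inequalities which are binding at a point are its \emph{labels}. We use the
following standard facts on an equilibrium $(\bar x,\bar y)$ of a
non-degenerate game (see \cite{stengel02}). If $\pi_2$ is the payoff of the
second player, then $\bar x/\pi_2$ is a vertex of $P$. Its labels are exactly
the columns in the support of $\bar y$ and the rows which are not best
responses to $\bar y$. Different equilibria give different vertices.

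\subsection{Earlier work on the number of equilibria}

McMullen's Upper Bound Theorem \cite{mcmullen} bounds the number of vertices
of $P$, and hence $E(m,n)$ \cite{keiding}. For $d\le5$ one has
$E(d,d)=2^d-1$ (see \cite{its24}), so that $E_1(d,d)=E(d,d)$ in this range.
For $d\ge6$ there are games with more equilibria \cite{stengel99}, and it is
open whether rank~1 allows this \cite{stengel12}. The games in
\cite{stengel99} and those behind \eqref{eq:general} are built from dual
cyclic polytopes. (The count in \cite[Theorem~3]{its26} includes the
artificial equilibrium, which we omit.)

The comparison of the largest shadows with the Upper Bound Theorem goes back
to Amenta and Ziegler \cite{az}. Their deformed products include 4-polytopes
with $r$ facets whose shadows have about $r^2/4$ vertices. Pfeifle
\cite{pfeifle} showed that monotone paths on 4-polytopes can have
$r(r-3)/2$ vertices, which is McMullen's bound. So a smaller bound for shadows
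cannot be derived from the monotonicity of the parametric simplex method alone.

\subsection{Games of rank 1 and shadows}

The next lemma is a geometric form of the observation on which the
algorithms in \cite{agmss,theobald} rest.

\begin{lemma}\label{le:shadow}
For every non-degenerate $m\times n$-game of rank~1 there are an $m$-polytope
given by $m+n$ inequalities and a linear image of it in $\R^2$ which has at
least as many vertices as the game has Nash equilibria.
\end{lemma}

\begin{proof}
Write $A+B=bc^T$. Adding a constant to $B$ and subtracting it from $A$, we
can assume that $B$ is positive. Map the polytope \eqref{eq:P} to the plane by
$x\mapsto(\one^Tx,b^Tx)$. Let $(\bar x,\bar y)$ be an equilibrium with payoffs
$\pi_1,\pi_2$. Every $x\in P$ satisfies $x^TA\bar y\le\pi_1\one^Tx$ and
$x^TB\bar y\le1$, and therefore
\[
  (c^T\bar y)\,b^Tx-\pi_1\,\one^Tx\ \le\ 1 .
\]
Equality holds if and only if $x$ has all the labels of $\bar x/\pi_2$, that is,
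if $x=\bar x/\pi_2$. Hence this point is the only preimage of a vertex of
the image.
\end{proof}

\section{Games with three rows}\label{se:three}

Adding multiples of $\one$ to the columns of $A$ does not affect the best
responses, and in this way one row of $A+B$ can be made zero. Hence
$E_1(2,n)=E(2,n)$. For three rows this gives only rank~2. To reach rank~1, we
realize the polytopes from \cite{its26} in a suitable position, by the
following theorem of Barnette \cite{barnette}.

\begin{prop}\label{pr:barnette}
For every cycle in the graph of a 3-polytope there are a combinatorially
equivalent polytope and a projection to the plane under which this cycle is
the preimage of the boundary of the image.
\end{prop}

\begin{thm}\label{th:three}
For $n\ge5$ we have $E_1(3,n)=E(3,n)=2n+1$.
\end{thm}

\begin{proof}
A 3-polytope with $n+3$ facets has at most $2n+2$ vertices, with equality if
it is simple. This gives $E(3,n)\le2n+1$.

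For odd $n$, take a prism over an $(n+1)$-gon. Color its sides alternately
with 1 and 2, and its top and bottom with 3. For even $n$, take a prism over an
$(n-2)$-gon, colored in the same way. Cut off a vertex $v$ of the top by three
new quadrilaterals, each adjacent to the other two and to two of the three
facets at $v$. Each of them gets the color of the remaining facet at $v$.
In both cases we have a simple polytope with $n+3$ facets in which all three
colors meet at every vertex.

The facets of color~1 are pairwise disjoint, and each shares an edge with
the top. Together with the top they form a disc. Apply
Proposition~\ref{pr:barnette} to the boundary of this disc, and let $e$ be
the direction of projection. Let $s_k\ge0$ be the facet inequalities, and let
$p_k$ be the derivative of $s_k$ along $e$. We can assume that $p_k>0$ for the
facets of the disc and $p_k<0$ for the others. Put $q_k=p_k(1,\eta_k)$, where
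$\eta_k=-2$ for the top, $\eta_k=-1$ for color~2, $\eta_k=1$ for color~1,
and $\eta_k=2$ for the other facets of color~3. At each vertex, the signs of
the three numbers $p_k$ alternate in the order of the $\eta_k$. So the three
vectors $q_k$ positively span $\R^2$.

Choose a vertex, say with facets $1,2,3$, and scale $s_1,s_2,s_3$ so that
$q_1+q_2+q_3=0$. In the coordinates $x_i=s_i$, and after scaling the other
$s_k$, the polytope has the form \eqref{eq:P} for some real matrix $B$.
The vectors $e=(p_1,p_2,p_3)^T$ and $f=(p_1\eta_1,p_2\eta_2,p_3\eta_3)^T$ form
a basis of $\one^\perp$. Choose $b$ with $b^Te=0$ and $b^Tf=1$, and set
\[
  c_j=p_{3+j}\eta_{3+j}+(B^Tf)_j ,\qquad A=bc^T-B .
\]
The linear map $z\mapsto(e^Tz,f^Tz)$ has kernel $\R\one$. It sends the $i$-th
unit vector to $q_i$ and the $j$-th column of $A$ to $q_{3+j}$.

For a vertex $x\ne0$, the positive dependence of its vectors $q_k$ thus gives
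$w\ge0$ and $y\ge0$, $y\ne0$, with $Ay+w\in\R\one$. Here $w_i>0$ only if
$x_i=0$, and $y_j>0$ only if $(B^Tx)_j=1$. After normalization, $(x,y)$ is a
Nash equilibrium. This yields $2n+1$ equilibria. A small generic change of
$B$, with $b$ and $c$ fixed, preserves the vertices and the positive spanning,
and it makes the game non-degenerate.
\end{proof}

\section{Shadows of 4-polytopes and games with four rows}\label{se:four}

Let $P\subset\R^2\times\R^2$ be a 4-polytope given by $r$ inequalities, some
of which may be redundant. Let $\Pi$ be its image under $(u,\xi)\mapsto u$, let
$N$ be the number of vertices of $\Pi$, and put
\[
  \Delta\ =\ \frac{r^2}{2}-N .
\]
Our goal is a lower bound for $\Delta$. A sufficiently small perturbation of
the inequalities does not decrease $N$, so we assume general position. Then $P$
is simple, and each face of codimension $j$ has exactly $j$ labels. Each vertex
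of $\Pi$ has a single preimage in $P$, which we call a \emph{shadow vertex}.
After scaling and renumbering, the inequalities are $\sigma_ig_i\ge0$, where
\[
  g_i(u,\xi)=h_i(u)+\xi_1+t_i\xi_2,\qquad
  \sigma_i\in\{-1,1\},\qquad t_1<\dots<t_r,
\]
and the $h_i$ are affine. We call $\sigma_i$ the \emph{sign} of the label $i$.
Changing $\xi$ for fixed $u$ adds $\lambda(t_i)$ to $g_i$, where
$\lambda:\R\to\R$ can be any affine function.

\subsection{Consequences of Euler's formula}

\begin{lemma}\label{le:signs}
If a point of $P$ projects to the boundary of $\Pi$, then the signs of its
labels, read in increasing order of the labels, change at least twice.
\end{lemma}

\begin{proof}
Otherwise some affine $\lambda$ has $\sigma_i\lambda(t_i)>0$ for all these
labels. A small change of $\xi$ then leads to an interior point of $P$, and
such a point projects to the interior of $\Pi$.
\end{proof}

\begin{definition}
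A shadow vertex with labels $i<j<k<l$ is \emph{regular} if
$\sigma_i\sigma_j\sigma_k\sigma_l=-1$. Its \emph{pairs} are $\{i,j\}$ and
$\{k,l\}$. A set of two labels is a \emph{fold} if their signs agree, and a
\emph{wedge} otherwise. Its \emph{length} is the difference of the labels.
For a regular vertex $v$, let $D(v)$ be the sum of the lengths of its pairs.
\end{definition}

One pair of a regular vertex is a fold and the other is a wedge.
Lemma~\ref{le:signs} gives the following \emph{sign rule}: the label of the wedge
which is nearer to the fold has the sign opposite to that of the fold.

\begin{lemma}\label{le:euler}
\begin{enumerate}
\item[(a)] At most $2\Delta$ vertices of $P$ are not regular.
\item[(b)] The sum of $D(v)$ over all regular vertices is at most $r\Delta$.
\item[(c)] $|\sum_{i\in I}\sigma_i|\le\sqrt{2\Delta}$ for every interval $I$
  of labels.
\item[(d)] All but at most $\Delta$ of the sets of two labels define a
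  2-face of $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
The face numbers of a simple 4-polytope satisfy $f_1=2f_0$, and hence
$f_2=f_0+f_3$. So $N\le f_0\le f_2\le r^2/2$. This proves (d), and it shows
that at most $\Delta$ vertices are not shadow vertices.

Fix $\tau\notin\{t_1,\dots,t_r\}$. Split the labels into two classes, of sizes
$r_+$ and $r_-$, by the sign of $\sigma_i(t_i-\tau)$. This number is the
derivative of $\sigma_ig_i$ in the direction $u=0$, $\xi=(-\tau,1)$.
Project $P$ along this direction. The proper faces of the resulting
3-polytope correspond, with the same dimensions, to the faces of $P$ which have
labels from both classes. In particular, it has $F\le r_+r_-$ facets.
A vertex has degree 3 if its labels are split $1:3$, and degree 4 if they are
split $2:2$. If $V_3$ and $V_4$ count these vertices, then Euler's formula
reads $V_3+2V_4=2F-4$.

By Lemma~\ref{le:signs}, every shadow vertex has labels from both classes.
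If $X_\tau$ of them are split $2:2$, then $N+X_\tau\le2r_+r_-$, that is,
\begin{equation}\label{eq:euler}
  X_\tau+\tfrac12(r_+-r_-)^2\ \le\ \Delta .
\end{equation}
For $\tau<t_1$, the number $X_\tau$ counts the shadow vertices which are not
regular. This gives (a). A regular vertex with labels $i<j<k<l$ is split $2:2$
exactly if $t_i<\tau<t_j$ or $t_k<\tau<t_l$. Summing \eqref{eq:euler} over one
$\tau$ from each interval $(t_i,t_{i+1})$ gives (b). Finally, moving $\tau$
across the $t_i$ with $i\in I$ changes $r_+-r_-$ by $2|\sum_{i\in I}\sigma_i|$
in absolute value, which gives (c).
\end{proof}

\subsection{A forbidden configuration}

For a set $p$ of two labels, let $G_p$ be the graph on the labels whose edges
are those $q$ for which $p$ and $q$ are the pairs of a regular vertex.
If $G_p$ has an edge, then $p$ defines a polygon in $P$, and the edges of $G_p$
correspond to vertices of this polygon. So, apart from isolated nodes, $G_p$
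is a subgraph of a cycle. No edge of $G_p$ meets or passes over the interval
spanned by $p$.

\begin{lemma}\label{le:obstruction}
Let $p$ and $\bar p$ be folds of opposite signs. Let $I$ be a set of labels
which lies entirely below $p\cup\bar p$ or entirely above it, and suppose that
every label in $I$ has degree~2 in both $G_p$ and $G_{\bar p}$. Then $G_p$ has
no edge $\{k,k'\}$ such that $I$ contains $k$, $k'$ and all their neighbors in
the two graphs.
\end{lemma}

\begin{proof}
For $u\in\R^2$, let $z(u)$ be the unique point over $u$ at which both
inequalities of $p$ are binding. For $k\in I$, set
\[
  C_k\ =\ \{u\in\partial\Pi : \sigma_kg_k(z(u))<0\} .
\]
The edge of $P$ with labels $p\cup\{k\}$ joins two shadow vertices. By
Lemma~\ref{le:signs} it projects to a diagonal of $\Pi$, and $C_k$ is the open
arc cut off by this diagonal. These diagonals are distinct sides of a convex
polygon in $\Pi$, namely the image of the 2-face $p$. Hence the arcs $C_k$ are
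pairwise disjoint. Define $\bar z(u)$ and the pairwise disjoint arcs $\bar C_k$
in the same way from $\bar p$. For an edge $q$ of $G_p$ or of $G_{\bar p}$, let
$u(q)$ or $\bar u(q)$, respectively, be the associated vertex of $\Pi$.

We claim that for edges $\{k,k'\}\subset I$ of the respective graphs,
\begin{equation}\label{eq:arcs}
  u(\{k,k'\})\in\bar C_k\cup\bar C_{k'},\qquad
  \bar u(\{k,k'\})\in C_k\cup C_{k'} .
\end{equation}
By symmetry it suffices to prove the first statement. Let $u=u(\{k,k'\})$.
There is an affine $\lambda$ with
$g_i(\bar z(u))-g_i(z(u))=\lambda(t_i)$ for all $i$. Take $j\in\bar p$.
Since $g_j(\bar z(u))=0$ and $\sigma_jg_j(z(u))>0$, the number $\lambda(t_j)$ is
nonzero and has the sign of the fold $p$. Suppose that
$u\notin\bar C_k\cup\bar C_{k'}$. Then $\sigma_k\lambda(t_k)\ge0$ and
$\sigma_{k'}\lambda(t_{k'})\ge0$. Now $j$ is on the same side of $I$ as $p$. By
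the sign rule, $\lambda$ has weakly alternating signs at three points, and it
is nonzero at an outer one. This is impossible for an affine function, and
\eqref{eq:arcs} follows.

Now let $\{k,k'\}$ be an edge as in the statement. We can assume that
$u(\{k,k'\})$ lies in $\bar C_k$. This point is one end of the arc $C_{k'}$.
The other end is $u(\{k',l\})$ for some $l\ne k$. It lies in
$\bar C_{k'}\cup\bar C_l$, and so outside the closure of $\bar C_k$.
Consequently $C_{k'}$ contains an end $\bar u(\{k,l'\})$ of $\bar C_k$.
By \eqref{eq:arcs} this end lies in $C_k\cup C_{l'}$, so that $l'=k'$.
Thus $\{k,k'\}$ is an edge of both graphs, contrary to the sign rule.
\end{proof}

We now single out the pattern to which this lemma will be applied. Let
$\kappa_p(x)$ be the number of edges $\{i,j\}$ of $G_p$ with $i\le x<j$. The
total length of the edges of $G_p$ is $\sum_x\kappa_p(x)$. A \emph{block} of $p$
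is a maximal interval $[i,j]$ of labels, $i<j$, with $\kappa_p(x)>0$ for
$i\le x<j$. The blocks are disjoint, each lies on one side of $p$, and each
component of $G_p$ which has an edge lies in one block.

Let $p$ be a fold. By the sign rule, all edges of $G_p$ at a label $x$ lead in
the same direction. On a given side of $p$, this direction is determined by
whether $x$ has the sign of $p$. So if $x$ has degree~2, then
$|\kappa_p(x)-\kappa_p(x-1)|=2$. We call $x$ \emph{perfect} for $p$ if
\[
  \{\kappa_p(x-1),\kappa_p(x)\}=\{1,3\} .
\]
A perfect label has degree~2. Consecutive perfect labels have edges in
opposite directions, and hence they have opposite signs.

\begin{lemma}\label{le:perfect}
Let $p$ and $\bar p$ be folds of opposite signs on the same side of the
interval $I=[a-3,a+4]$. Then some label in $I$ fails to be perfect for $p$ or
for $\bar p$.
\end{lemma}

\begin{proof}
Let $x$ and $x+1$ be perfect for a fold, with the edges at $x$ leading upwards.
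Three edges are counted by $\kappa(x)$, namely two starting at $x$ and one
passing over $x$. Two of them end in $x+1$. So $\{x,x+1\}$ is an edge, and the
edge passing over $x$ ends in $x+1$. If $x+2$ and $x+3$ are perfect too, then
the second edge at $x$ passes over $x+2$, and therefore ends in $x+3$.

Suppose that all labels in $I$ are perfect for both folds. Exchanging $p$ and
$\bar p$ if necessary, the edges at $a$ lead upwards in $G_p$ and downwards in
$G_{\bar p}$. Then $G_p$ contains the path $a-2,\,a+1,\,a,\,a+3$, and $G_{\bar p}$
contains the paths $a-3,\,a,\,a-1$ and $a+2,\,a+1,\,a+4$. The edge $\{a,a+1\}$
contradicts Lemma~\ref{le:obstruction}.
\end{proof}

\subsection{The lengths of the pairs}

In this subsection we assume $\Delta\le3r$. All implied constants are absolute.
Put $L=r^{0.7}$. A set $p$ of two labels is \emph{short} if its length is at
most $r^{0.1}$. A label is \emph{far} from $p$ if it differs from both elements
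of $p$ by more than $L$. By Lemma~\ref{le:euler}(a) and (b),
\begin{equation}\label{eq:short}
  \text{all but $O(r^{1.9})$ vertices of $P$ are regular and have two short
  pairs.}
\end{equation}

\begin{lemma}\label{le:errors}
Summed over all short $p$, there are
\begin{enumerate}
\item[(a)] $O(r^{1.8})$ labels which are not far from $p$,
\item[(b)] $O(r^{1.3})$ far labels of degree~1 in $G_p$,
\item[(c)] $O(r^{1.3})$ blocks of $p$ which contain a far label.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $O(r^{1.1})$ short sets, which gives (a).

Let $x$ be far from $p$ and of degree~1 in $G_p$. The edge $p\cup\{x\}$ of $P$
has an endpoint $v$ which is not a regular vertex with pair $p$. If $v$ is
regular, then $x$ is paired with an element of $p$, and so $D(v)>L$.
By Lemma~\ref{le:euler} there are $O(r+r^2/L)$ possible vertices $v$. Each
accounts for at most twelve choices of $(p,x)$. This proves (b).

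At most two blocks of $p$ contain both a far label and a label which is not
far. At most one block contains a cycle of $G_p$. Every other block in (c)
contains a far label of degree~1.
\end{proof}

A \emph{defect} is a tuple $(p,x)$ in which $p$ is a short fold,
$\kappa_p(x-1)$ and $\kappa_p(x)$ are positive, and $x$ is not perfect for $p$.
Let $Z$ be the number of defects.

\begin{lemma}\label{le:lengths}
$r\Delta\ \ge\ 2r^2+Z-O(r^{1.9})$.
\end{lemma}

\begin{proof}
By \eqref{eq:short}, the graphs $G_p$ of the short wedges have
$r^2/2-O(r^{1.9})$ edges in total. By Lemma~\ref{le:errors}, they have
$r^2/2-O(r^{1.9})$ nodes which are far, of degree~2, and not at the end of a
block. The same holds for the graphs of the short folds.

Let $p$ be a short wedge, and let $I$ be one of its blocks. By the sign rule,
the non-isolated nodes in $I$ all have the same sign. By
Lemma~\ref{le:euler}(c) there are at most $|I|/2+O(\sqrt r)$ of them. The edges
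in $I$ have total length at least $|I|-1$. We sum over the $O(r^{1.3})$ blocks
which contain a far label. It follows that the folds of the regular vertices
have total length at least $r^2-O(r^{1.9})$.

Now let $p$ be a short fold. The total length of the edges of $G_p$ equals
\[
  \sum_x\tfrac12\big(\kappa_p(x-1)+\kappa_p(x)\big) .
\]
A label of degree~2 which is not at the end of its block contributes 2 if it is
perfect, and at least 3 otherwise. Any other defect contributes at least~1.
So the wedges of the regular vertices have total length at least
$r^2+Z-O(r^{1.9})$. The claim follows from Lemma~\ref{le:euler}(b).
\end{proof}

Without the term $Z$, this bound would only match \eqref{eq:general} up to
$o(n)$. The separation comes from the next lemma.

\begin{lemma}\label{le:defects}
$Z\ \ge\ r^2/288-O(r^{1.9})$.
\end{lemma}

\begin{proof}
Write $a\to c$ if $c$ belongs to a short fold for which all of
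$a-4,\dots,a+4$ are perfect. Call $\{a,c\}$ \emph{rough} if neither $a\to c$
nor $c\to a$. We count the rough sets in two ways.

By Lemma~\ref{le:euler}(d) and \eqref{eq:short}, all but $O(r^{1.9})$ sets
$\{a,c\}$ satisfy $|a-c|>2L$ and belong to the labels of a regular vertex with
two short pairs. One of the two labels, say $c$, is then in the fold $p$ of this
vertex. The label $a$ is in the wedge, so it lies in a block of $p$, and it is far
from $p$. If $\{a,c\}$ is rough, then some $x$ with $|x-a|\le4$ is an end of
this block or forms a defect $(p,x)$. Each $(p,x)$ arises from at most
$2\cdot9$ sets $\{a,c\}$. By Lemma~\ref{le:errors}(c), the number of rough sets
is at most $18Z+O(r^{1.9})$.

Next let $a+2L<c<r$, and suppose that
$\sigma_a\sigma_{a+1}=\sigma_c\sigma_{c+1}$. We claim that, for large $r$, one
of the four sets $\{x,y\}$ with $x\in\{a,a+1\}$ and $y\in\{c,c+1\}$ is rough.
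If both products are $1$, then $\{a,c\}$ is rough, because consecutive perfect
labels have opposite signs. So let both products be $-1$, and suppose that none
of the four sets is rough. There are two cases.
\begin{enumerate}
\item For each $y\in\{c,c+1\}$ there is an $x\in\{a,a+1\}$ with $x\to y$.
  Then $a-3,\dots,a+4$ are perfect for a short fold containing $c$ and for a
  short fold containing $c+1$.
\item Some $y\in\{c,c+1\}$ satisfies $y\to a$ and $y\to a+1$. Then
  $y-3,\dots,y+4$ are perfect for a short fold containing $a$ and for a short
  fold containing $a+1$.
\end{enumerate}
In either case the two folds have opposite signs and lie on the same side of
the eight labels. This contradicts Lemma~\ref{le:perfect} and proves the claim.

Since $\sigma_a\sigma_{a+1}$ takes only two values, at least $r^2/4-O(rL)$
choices of $(a,c)$ satisfy the assumptions of the claim. A rough set serves at
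most four of them. Hence $18Z\ge r^2/16-O(r^{1.9})$.
\end{proof}

\subsection{The upper bounds}

If $\Delta\le3r$, then Lemmas~\ref{le:lengths} and~\ref{le:defects} give
\[
  \Delta\ \ge\ \Big(2+\frac1{288}\Big)r-O(r^{0.9}) ,
\]
and for $\Delta>3r$ this inequality is trivial. A linear image of dimension
at most one has at most two vertices. We have therefore proved:

\begin{thm}\label{th:shadow}
For sufficiently large $r$, every linear image in $\R^2$ of a 4-polytope with
at most $r$ facets has at most $r^2/2-(2+\frac1{300})r$ vertices.
\end{thm}

\begin{thm}\label{th:main}
For sufficiently large $n$, a non-degenerate $4\times n$-game of rank~1 has at
most $n^2/2+2n-n/300$ Nash equilibria. If $n$ is also even, then
\[
  E_1(4,n)\ \le\ E(4,n)-\frac n{300}+1\ <\ E(4,n) .
\]
\end{thm}

\begin{proof}
Apply Lemma~\ref{le:shadow} and Theorem~\ref{th:shadow} with $r=n+4$, for which
$r^2/2-2r=n^2/2+2n$. Then compare with \eqref{eq:general}.
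\end{proof}

\section{Conclusion and outlook}

We have shown that the condition $\operatorname{rank}(A+B)\le1$ lowers the
maximal number of Nash equilibria of non-degenerate $4\times n$-games for
large even $n$, and that it does not do so for $3\times n$-games with $n\ge5$.
Together with \cite{pfeifle}, Theorem~\ref{th:shadow} also separates shadows
from monotone paths on 4-polytopes with sufficiently many facets.

We made no attempt to optimize the constant $1/300$. The more substantial
question is whether the leading coefficient $1/2$ in Theorem~\ref{th:shadow}
can be lowered. Lemma~\ref{le:obstruction} needs two folds whose graphs share
several neighboring labels, and our count produces these only when
the pairs are almost as short as possible. The comparison of $E_1(4,n)$ with
$E(4,n)$ for odd $n$ remains open. So do the square case of the question of
Kannan and Theobald, and von Stengel's question whether $E_1(d,d)$ can exceed
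$2^d-1$.

\end{document}
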